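# Sharp likelihood ratio asymptotics and optimal detection for multivariate heteroscedastic normal mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** We study $d$-variate normal mixtures with unrestricted means and weights, whose covariance matrices satisfy $\Sigma_i\preceq b\Sigma_j$. The dimension, the bound $b$ and the numbers of components are fixed. Under a normal null hypothesis, the likelihood ratio statistic for one against $k$ components grows like $(k-1)\kappa\log\log n$, where $\kappa=d$ if $b<2$ and $\kappa=\lfloor (d+1)^2/4\rfloor$ if $b\ge2$. The same constant gives the exact minimax detection boundary in Hellinger distance, which the likelihood ratio test attains. When the true density is itself a mixture, the constant per surplus component is at most $d(d+1)/2$. For $d\ge3$ and $b>2$ an explicit mixture attains this value, which is therefore the threshold penalty for consistent order selection under a fixed bound $K>2d$ on the order.

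*Keywords*: Detection boundary; Heteroscedasticity; Likelihood ratio test; Optimal adaptivity; Order selection

## 1. Introduction

A small subpopulation usually differs from the background in spread as well as in location, and neither difference is known in advance. Cai *et al.* (2011), building on Ingster (1997) and Donoho and Jin (2004), tested $N(0,1)$ against $(1-\varepsilon)N(0,1)+\varepsilon N(A,\sigma^2)$. They found a phase change at $\sigma^2=2$ and showed that higher criticism succeeds throughout the interior of the detectable region. They left open how well an adaptive test can do at its edge.

We take up the edge problem for vector observations, any fixed number of components and unknown null parameters. There are two questions.

(a) Exactly how far from normality must a mixture be for a single test to detect it?

(b) How much likelihood does a surplus component with its own covariance matrix gain by fitting noise?

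Let $X_1,\dots,X_n$ be independent and identically distributed in $\mathbb R^d$. Fix $b\in[1,\infty)$ and let $\mathcal M_k$ consist of the mixtures

$$f=\sum_{j=1}^k\pi_j\phi_{\mu_j,\Sigma_j},\qquad \Sigma_i\preceq b\,\Sigma_j\ \text{ for all }i,j. \tag{1}$$

This is the constraint of Hathaway (1985); some constraint is needed to keep the likelihood bounded. The *order* of $f$ is the least $k$ with $f\in\mathcal M_k$. Put $\ell_n(f)=\sum_{i\le n}\log f(X_i)$ and

$$\Lambda_n(k_0,k)=2\Big\{\sup_{\mathcal M_k}\ell_n-\sup_{\mathcal M_{k_0}}\ell_n\Big\}.$$

Question (b) goes back to Hartigan (1985), who showed that this statistic diverges for univariate mixtures of two unit-variance components. Bickel and Chernoff (1993) and Liu and Shao (2004) established the rate $\log\log n$ for that model. Ingster (2001) and Hall and Stewart (2005) studied the associated loss of power.

With unequal variances, the Fisher information for a vanishing weight becomes infinite once the variance ratio reaches 2. The tests of Chen and Li (2009) and, in several dimensions, Kasahara and Shimotsu (2019) avoid this by keeping the weights away from zero. We show that this excluded part of the model determines the growth of the unrestricted statistic.

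Section 2 treats a normal null hypothesis. Section 3 treats general mixtures and explains the constants. Section 4 concerns order selection, and Section 5 lists what remains open. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2. Detection boundary

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $H(f,\mathcal M_1)=\inf_{g\in\mathcal M_1}H(f,g)$. For fixed $k\ge2$ and $r>0$ consider

$$H_0:\ f\in\mathcal M_1\qquad\text{against}\qquad H_1^{(n)}:\ f\in\mathcal M_k,\quad 4nH^2(f,\mathcal M_1)\ge r\log\log n. \tag{2}$$

Error probabilities are suprema over the respective hypotheses. Define

$$\kappa(d,b)=\begin{cases}d,&1\le b<2,\\ \lfloor (d+1)^2/4\rfloor,&b\ge2.\end{cases}$$

### 2.1. The undetectable and detectable regions

*Theorem 1.* If $r<(k-1)\kappa(d,b)$, the smallest attainable sum of the type I and type II error probabilities in problem (2) tends to 1. This remains true if the null density is known to be standard normal.

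*Theorem 2.* If $r>(k-1)\kappa(d,b)$, both error probabilities tend to 0 for the test that rejects when

$$\Lambda_n(1,k)>(k-1)\kappa(d,b)\log\log n+\sqrt{\log\log n}.$$

Two known densities can be separated as soon as $nH^2\to\infty$. Theorems 1 and 2 therefore give the exact worst-case cost of not knowing the alternative.

### 2.2. Behaviour of the likelihood ratio under the null hypothesis

*Theorem 3.* If the observations are normal and $k\ge2$ is fixed, then

$$\Lambda_n(1,k)/\log\log n\to(k-1)\kappa(d,b)\qquad\text{in probability.}$$

The two values of $\kappa$ agree for $d\le2$. From $d=3$ onwards the constant jumps at $b=2$, and it changes from linear to quadratic in the dimension. The statistic is affine invariant, so its null distribution is free of parameters and critical values can be simulated.

## 3. Mixtures as null hypotheses

*Theorem 4.* Let the true density $f_0\in\mathcal M_{k_0}$ have order $k_0$, and fix $k>k_0$. Then

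$$\Lambda_n(k_0,k)\le(k-k_0)\frac{d(d+1)}2\log\log n+O_P(\log\log\log n),$$

and almost surely

$$\limsup_n\frac{\Lambda_n(k_0,k)}{\log\log n}\le(k-k_0)\frac{d(d+1)}2+2.$$

*Theorem 5.* Let $d\ge3$ and $b>2$. There is a mixture $f_0\in\mathcal M_{2d}$ of order $2d$ under which, for every fixed $k>2d$,

$$\Lambda_n(2d,k)/\log\log n\to(k-2d)\,d(d+1)/2\qquad\text{in probability.}$$

Thus the growth constant depends on the true mixture. Table 1 compares the values.

**Table 1.** Constants per surplus component

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Normal null, $b<2$ | 1 | 2 | 3 | 4 | 5 | 10 |
| Normal null, $b\ge2$ | 1 | 2 | 4 | 6 | 9 | 30 |
| Upper bound for every null | 1 | 3 | 6 | 10 | 15 | 55 |
| Number of parameters | 3 | 6 | 10 | 15 | 21 | 66 |

### 3.1. Where the constants come from

This subsection is heuristic. The data occupy a region with radius of order $T=\sqrt{\log n}$. A surplus weighted component $h$ draws its information from the *window* $w=nh^2/f_0$. If there are about $T^\kappa$ nearly disjoint windows, the best of them contributes $2\log T^\kappa=\kappa\log\log n$.

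Let $f_0$ be standard normal and let $h$ have covariance $\Sigma$. The window then has precision matrix $2\Sigma^{-1}-I$. For $b<2$ it has bounded width and $T^d$ possible positions. If $j$ eigenvalues of $\Sigma$ approach 2, it spreads along a $j$-dimensional affine subspace. There are $T^{(j+1)(d-j)}$ distinguishable subspaces, and the largest exponent is $\lfloor(d+1)^2/4\rfloor$. Similar counts occur in the detection of geometric objects (Arias-Castro *et al.*, 2005).

When $f_0$ is a mixture, $1/f_0$ has ridges where the dominant component changes. One normal component can then have a window with $d$ separate peaks on these ridges, and so fit $d$ distant fluctuations at once.

## 4. Detection and order selection

Fix $K$, and let $\hat k_n$ maximize $2\sup_{\mathcal M_k}\ell_n-ka_n$ over $1\le k\le K$, where $a_n=o(n)$.

*Corollary 1.*

(a) If $\liminf a_n/\log\log n>d(d+1)/2$, then $\hat k_n$ converges in probability to the order of $f_0$, for every $f_0\in\mathcal M_K$.

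(b) If this limit inferior exceeds $d(d+1)/2+2$, the convergence is almost sure.

(c) Let $d\ne2$, $b>2$ and $K>2d$. If $\limsup a_n/\log\log n<d(d+1)/2$, then for some $f_0\in\mathcal M_K$ the probability of selecting the correct order tends to 0.

Part (b) covers the Bayesian information criterion and the criterion of Hannan and Quinn (1979), for which $a_n=(d+1)(d+2)\log\log n$.

The consistency results of Keribin (2000) and Nguyen and Nguyen (2025) assume a compact parameter set. Gassiat and van Handel (2013) found the order $\log\log n$ of the minimal penalty for location mixtures with bounded means, without its constant, and proved consistency with slowly growing bounds on the means. Unlike corollary 1, their results need no bound $K$.

## 5. Discussion

For $d=2$ and $b>2$ we show only that the threshold penalty constant lies between 2 and 3. We do not prove that $\Lambda_n/\log\log n$ converges for every true mixture, or that the additional 2 in the almost sure bound is necessary. Limit laws after centring, and dimensions growing with $n$, are also left open. Since $\log\log n$ grows very slowly, the limits should not be used as numerical critical values.

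## Appendix A: Proofs

Put $T=\sqrt{\log n}$ and $L=\log\log n=2\log T$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. The standard normal density is $\phi$, and $Pg$ is the mean of $g(X_1)$. Let $\mathcal M_k^\circ$ consist of the mixtures (1) with all $\Sigma_j\succeq c_0I$, for a small constant $c_0$.

### A.1. Tools

Every function class below lies in a fixed finite-parameter family built from arithmetic, exponentials, logarithms and comparisons. It is therefore a Vapnik–Chervonenkis (VC) subgraph class, with index bounded independently of $n$ (Wilkie, 1996; Laskowski, 1992).

*Lemma 1.* Let such a class have an envelope $G\le a$ with $nPG^2\le a^2R$, where $R\ge3$. With probability at least $1-1/R$, for all $g$ in the class and all $m\le n$,

$$\Big|\sum_{i\le m}\{g(X_i)-Pg\}\Big|\le C\{(nPg^2\log R)^{1/2}+a\log R\}.$$

*Lemma 2.* Let the true density $p\in\mathcal M_k$ have all covariance eigenvalues in a fixed compact subset of $(0,\infty)$, and let $c_0$ be small enough.

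(a) For fixed $p$, almost surely for large $n$, $\ell_n(f)\le\ell_n(p)-n$ on $\mathcal M_k\setminus\mathcal M_k^\circ$. Uniformly in $p$, the sample covariance exceeds $c_0I$ with probability tending to 1.

(b) Let $B=\{p\ge n^{-1}T^{-d-4}\}$. Then $P(B^c)\le C/(nT^4)$. Uniformly in $p$, with probability at least $1-C/\log^2n$, all observations lie in $B$ and

$$\ell_m(f)-\ell_m(p)\le-cnH^2(f,p)+C\log^2n\qquad(n/2\le m\le n,\ f\in\mathcal M_k^\circ).$$

On a subclass where $|f/p-1|\le T^C(np)^{-1/2}$ on $B$, the term $C\log^2n$ can be replaced by $CL^2$.

*Lemma 3.* Fix $f_0$ of order $k_0$ and a small $\tau>0$. If $f\in\mathcal M_k^\circ$ and $H=H(f,f_0)$ is small enough, then $k\ge k_0$ and

$$f=f_0(1+u)+v,\qquad |u(x)|\le CHe^{\tau|x|^2},$$

where $v$ is the sum of at most $k-k_0$ of the weighted components of $f$. Each component of $f_0$ has natural parameters within $\tau$ of those of some component of $f$.

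The next lemma counts windows and is the source of the three constants.

*Lemma 4.* Let $\mathcal Y$ be a compact subset of the unit ball containing a ball of fixed radius, and let $U$ be continuous on $\mathcal Y$. For $R\ge3$, consider the functions $D=U-Q$, with $Q$ a polynomial of degree at most 2, that satisfy $1\le D\le R$ on $\mathcal Y$. For $0<\eta<1$ they can be partitioned into at most

$$C(\eta^{-1}\log R)^CR^{\kappa/2}$$

cells, within each of which $|\log(D/D')|\le\eta$ on $\mathcal Y$. The constants do not depend on $U$, and we may take

(a) $\kappa=d(d+1)/2$ in general;

(b) $\kappa=\lfloor(d+1)^2/4\rfloor$ if $\mathcal Y$ is the unit ball and $U$ is quadratic;

(c) $\kappa=d$ if, in case (b), we keep only those $D$ with $\nabla^2D\succeq cRI$.

We also use an elementary bound. Suppose that $nH^2(f,g)\to\infty$ and that $f\ge\{1-o(1)\}g$ outside a set of $g$-probability $o(1/n)$. Then, under $f$,

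$$\sum_{i\le n}\min\{\log(f/g)(X_i),3\}\ge\{2-o_P(1)\}\,nH^2(f,g). \tag{3}$$

Indeed, each term has mean $\int g\,\zeta(f/g)$, where $\zeta(t)=t\min(\log t,3)-t+1\ge0$. The ratio $\zeta(t)/(\sqrt t-1)^2$ is at least 2 for $t>1$ and tends to 2 as $t\to1$. Also $t\min(\log t,3)^2\le C(\sqrt t-1)^2$, so Chebyshev's inequality applies.

### A.2. The upper bound and proof of theorem 4

*Proposition 1.* Let $f_0$ have order $k_0\le k$. Put $\kappa=\kappa(d,b)$ if $k_0=1$, and $\kappa=d(d+1)/2$ otherwise. For large $n$ and $t>0$, with probability at least $1-e^{-t}-C/\log^2n$,

$$\max_{n/2\le m\le n}\ \sup_{f\in\mathcal M_k^\circ}\{\ell_m(f)-\ell_m(f_0)\}\le(k-k_0)\kappa L/2+C\log L+t.$$

*Proof.* If $k_0=1$, take $f_0=\phi$ by affine invariance. The set $B$ of lemma 2 lies between two centred balls with radii of order $T$.

*Step 1: localization.* By lemma 2(b) we may assume that $nH^2\le CT^4$. Apply lemma 3 with $\tau$ so small that $e^{2\tau|x|^2}f_0$ is bounded and integrable and $|u|\le n^{-1/4}$ on $B$. Since $v/f_0\le|f/f_0-1|+|u|$ and $\min\{(s-1)^2,|s-1|\}\le6(\sqrt s-1)^2$,

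$$\int\min(v^2/f_0,v)\le CH^2. \tag{4}$$

Let $h$ be a weighted component of $v$, and let $x\in B$ satisfy $h(x)\ge n^{-2}$. The lower bound on the covariance gives $|\nabla\log h(x)|\le CT$ and $\|\nabla^2\log h\|\le C$. Thus $h$ and $f_0$ vary by bounded factors within distance $1/T$ of $x$. By inequality (4), $\min(h^2/f_0,h)(x)\le CT^{d+4}/n$. The definition of $B$ now yields

$$nh^2/f_0\le T^C\quad\text{on }B, \tag{5}$$

and this is trivial where $h<n^{-2}$. Hence $|f/f_0-1|\le T^C(nf_0)^{-1/2}$ on $B$. By the last part of lemma 2(b), we may restrict attention to

$$\mathcal F=\{f\in\mathcal M_k^\circ:nH^2(f,f_0)\le CL^2\}.$$

*Step 2: a partition of $\mathcal F$.* By inequality (5), choose $C_1$ such that

$$D_h=C_1L-\log(nh^2/f_0)\ge1\quad\text{on }B.$$

Call $h$ negligible if $D_h\ge(C_1+d+4)L$ throughout $B$. Otherwise $h\ge n^{-2}$ somewhere in $B$, and the derivative bounds give $D_h\le CT^2$ on $B$.

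After rescaling $B$, lemma 4 applies with $Q=2\log h$, $R=CT^2$ and $\eta=L^{-5}$. If $k_0=1$ and $b<2$, lemma 3 and constraint (1) bound the covariance $\Sigma$ of $h$ by $b'I$ for some $b'<2$. Then $\nabla^2D_h=2\Sigma^{-1}-I\succeq cI$ before rescaling, so case (c) applies.

Put $f$ and $f'$ in the same cell when three conditions hold:

(i) their non-negligible components can be matched so that paired $D_h$ share a cell of lemma 4;

(ii) $\sqrt n\,u$ and $\sqrt n\,u'$ share a cell of a partition with $L^2(f_0)$-diameter $\eta$;

(iii) $n\int_{B^c}f$ and $n\int_{B^c}f'$ have the same integer part.

The functions $\sqrt n\,u$ form a VC class with envelope $CLe^{\tau|x|^2}$, so (ii) needs $L^C$ cells (van der Vaart and Wellner, 1996, theorem 2.6.7). Condition (iii) needs $CL^2$ cells, because $\int_{B^c}f\le2H^2+2P(B^c)$. There are at most $L^CT^{(k-k_0)\kappa}$ cells in all.

*Step 3: variation within a cell.* Distinguishing whether $\min(D_h,D_{h'})$ exceeds $(C_1+d+4)L$, we obtain

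$$|v-v'|\le C\eta L\,v'+CT^{-d-4}(f_0/n)^{1/2}\quad\text{on }B.$$

Also $f'\ge f_0/2+v'$ on $B$. Together with inequality (4), these give

$$\sup_B\frac{|f-f'|}{f'}\le CL^{-4},\qquad n\int_B\frac{(f-f')^2}{f'}\le CL^{-6}.$$

So $g=1_B\log(f/f')$ satisfies $|g|\le CL^{-4}$ and $nPg^2\le CL^{-6}$. Furthermore,

$$nPg\le n\int_B(f-f')+n\int_B\frac{(f_0-f')(f-f')}{f'}\le1+CL\cdot L^{-3}\le2.$$

Here we used (iii), the Cauchy–Schwarz inequality and $\int_B(f_0-f')^2/f'\le6H^2(f',f_0)$.

By step 1, $|g|\le T^C(nf_0)^{-1/2}1_B$, so lemma 1 applies with $a=CL^{-4}$ and $R=T^C\ge\log^2n$. On its event, $\ell_m(f)-\ell_m(f')\le3$ for all $m\le n$ and all pairs in a common cell.

*Step 4: union bound.* Choose one $f'$ from each cell. Its likelihood ratio against $f_0$ is a non-negative martingale with mean 1, so it ever exceeds $e^s$ with probability at most $e^{-s}$. Summing over the cells proves the proposition. $\square$

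Lemma 2(a) and proposition 1 give the first claim of theorem 4. For the second, take $n=2^j$ and $t=(1+\delta)L$, apply the Borel–Cantelli lemma and let $\delta\downarrow0$. Taking $k=k_0$ also shows that

$$\sup_{\mathcal M_{k_0}}\ell_n-\ell_n(f_0)=O_P(\log L). \tag{6}$$

### A.3. Proof of theorems 1 and 3

The following lemma is a form of the truncated second-moment method (Ingster, 1997).

*Lemma 5.* Let $A_1,\dots,A_\nu$, with $\nu$ fixed, be disjoint subsets of $\{T/4\le|x|\le T/2\}$ with union $A$, and let $f_0\ge n^{-1/2}$ on $A$. Let $h\ge0$ be a random function with $f_h=(f_0+h)/(1+\int h)\in\mathcal M_k$, and put $w=nh^2/f_0$. Suppose that, for constants $r_i,\delta>0$:

(i) uniformly in $h$, $w\le T^C$, $\int_{A^c}w\to0$ and $\int_{A_i}w=\{r_i+o(1)\}L$;

(ii) for an independent copy $w'$, the set $J=\{i:\int_{A_i}\sqrt{ww'}>1/L\}$ satisfies $\Pr(J=I)\le T^{-\delta-\sum_{i\in I}r_i}$ for every non-empty $I$.

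Then the total variation distance between $f_0^{\otimes n}$ and $E f_h^{\otimes n}$ tends to 0. With $\bar r=\sum r_i$, we have $4n\int_A(\sqrt{f_h}-\sqrt{f_0})^2=\{\bar r+o(1)\}L$ uniformly in $h$. Under $f_0$,

$$2\Big\{\sup_{\mathcal M_k}\ell_n-\ell_n(f_0)\Big\}\ge\{\bar r-o_P(1)\}L.$$

Take $f_0=\phi$. Let $(j,s)=(0,1)$ if $b<2$, and $(j,s)=(\lfloor d/2\rfloor,2)$ otherwise. In both cases $(j+1)(d-j)=\kappa=\kappa(d,b)$.

Fix $0<r_0<\kappa$ and put $S=T/L$. Choose $k-1$ disjoint balls $A_i$ in the annulus, with radius $cT$ and centres $x_i$. Let $w_i$ be $r_0L$ times the density of

$$x_i+(Y,\ \Gamma_iY+\beta_i+sZ),\qquad Y\sim N(0,S^2I_j),\quad Z\sim N(0,I_{d-j}),$$

with $Y$ and $Z$ independent. Draw all entries of the matrices $\Gamma_i$ and the vectors $\beta_i/S$ independently and uniformly from $[0,1/d]$. Set $h=\sum_i(w_i\phi/n)^{1/2}$.

Each summand is a weighted normal density. Its covariance is $I$ if $b<2$. Otherwise it lies between $I$ and $2I$, because $|y|^2/S^2+|z-\Gamma_iy|^2/4\le|y|^2+|z|^2$. So $f_h\in\mathcal M_k$. The mass of $w_i$ outside $A_i$ is at most $e^{-cL^2}$, and $\sqrt w=\sum\sqrt{w_i}$. This gives condition (i).

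Next,

$$\int\sqrt{w_iw_i'}=r_0L\,E_Y\exp\{-|(\Gamma_i-\Gamma_i')Y+\beta_i-\beta_i'|^2/(8s^2)\}.$$

Every scalar normal variable $\xi$ satisfies $Ee^{-\xi^2/32}\le C(E\xi^2)^{-1/2}$. The overlap is therefore $O(L^{-2})$ unless all $\kappa$ entries of $S(\Gamma_i-\Gamma_i')$ and $\beta_i-\beta_i'$ are at most $L^3$ in modulus. These exceptional events are independent over $i$, each with probability at most $(CL^4/T)^\kappa$. Thus condition (ii) holds.

Letting $r_0\uparrow\kappa$, theorem 3 follows from lemma 5, equation (6), lemma 2(a) and proposition 1.

For theorem 1, choose $r_0$ with $\bar r=(k-1)r_0>r$. It remains to check that $f_h$ belongs to $H_1^{(n)}$. Any normal $g$ with $H(f_h,g)\le H(f_h,\phi)$ has parameters within $C\sqrt{L/n}$ of $(0,I)$. Hence $n\int_A(\sqrt g-\sqrt\phi)^2\le CLT^4\int_A\phi\to0$. The triangle inequality in $L^2(A)$ gives $4nH^2(f_h,g)\ge\{\bar r-o(1)\}L$. $\square$

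### A.4. Proof of theorem 2

The type I error tends to 0 by proposition 1, lemma 2(a) and affine invariance. Consider any sequence of alternatives $f=f_n$, and let $\hat g$ be the fitted normal density.

First normalize so that one component of $f$ has covariance $I$. Lemma 2 shows that, with probability tending to 1, either $\Lambda_n\ge\log^2n$ or $nH^2(f,\hat g)\le C\log^2n$. Passing to subsequences, we may assume that $nH^2(f,\mathcal M_1)\le C\log^2n$ and consider only the second event.

A nearest normal density to $f$ exists, since $H^2(f,g)\to2$ as the parameters of $g$ leave compact sets. Normalize again so that it is $\phi$, and put $H=H(f,\phi)\to0$. The covariance eigenvalues of $f$ remain bounded below. Otherwise constraint (1) would concentrate $f$ on $k$ thin slabs, contradicting $H\to0$.

Lemma 3 now shows that these eigenvalues are also bounded above, and that $f\ge\{1-o(1)\}\phi$ on $\Omega=\{|x|\le4T\}$. So inequality (3) holds with $g=\phi$.

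Write $\hat g=\phi\exp\{\theta^\top t-a(\theta)\}$, where $t(x)$ lists the distinct entries of $x$ and $xx^\top-I$. Here $|\theta|\le Cn^{-1/2}\log n$ and $a(\theta)\ge c|\theta|^2$. Outside $\Omega$ we have $\hat g\le n^{-7}$. By lemma 2(b), $f(X_i)\ge n^{-2}$ for all $i$ with probability tending to 1. On that event,

$$\ell_n(f)-\ell_n(\hat g)\ge\sum_i\min\{\log(f/\phi)(X_i),3\}-\{\theta^\top W-n_\Omega\, a(\theta)\},$$

where $W=\sum_i1_\Omega(X_i)t(X_i)$ and $n_\Omega=n\{1-o_P(1)\}$ counts the observations in $\Omega$. The last term in braces is at most $C|W|^2/n$.

We have $\int_\Omega|t|^2f\le C+CT^4H^2\le C$, so $W$ has variance $O(n)$. Optimality of $\phi$ gives $\int t\sqrt{f\phi}=0$, and also $\int t\phi=0$. The parts of these two integrals outside $\Omega$ are $o(1/n)$. The identity $f=2\sqrt{f\phi}-\phi+(\sqrt f-\sqrt\phi)^2$ then gives

$$|EW|\le o(1)+CT^2nH^2=o(\sqrt n).$$

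Thus $|W|^2/n=O_P(1)$, and $\Lambda_n\ge\{4-o_P(1)\}nH^2\ge\{r-o_P(1)\}L$. $\square$

### A.5. Proof of theorem 5

*The null density.* For $1\le i\le d$ define

$$s_i(x)=\sum_j\operatorname{sgn}(j-i)x_j,\qquad p_{i,\pm}(x)=|x|^2-x_i^2-2s_i(x)^2\pm2d\,x_is_i(x),$$

and let $p$ be the maximum of these $2d$ distinct quadratic forms. For small $\tau>0$, let $f_0$ be the equally weighted mixture of the normal densities proportional to $\exp(-|x|^2/2+\tau p_{i,\pm})$. It has order $2d$, and

$$f_0\asymp\exp(-|x|^2/2+\tau p).$$

Let $e_i$ be the $i$th unit vector. If $z\perp e_i$ and $|z|_\infty\le1$, then $|s_i(z)|\le d-1$, so

$$p(e_i+z)\ge|z|^2-2s_i(z)^2+2d|s_i(z)|\ge|z|^2+2|s_i(z)|. \tag{7}$$

The first inequality is an equality for small $z$, because $p_{j,\pm}(e_i)=-1$ for $j\ne i$.

*Moving the zeros of $p$.* For a small symmetric matrix $M$, write $M(x)=x^\top Mx$. Let $z_i$ minimize $|z|^2+M(e_i+z)$ over

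$$E_i=\{z\perp e_i:\ s_i(z)=0\}.$$

The minimizer and the minimum are smooth in $M$. They equal $-\Pi_iMe_i$ and $M_{ii}$, up to $O(\|M\|^2)$, where $\Pi_i$ projects on $E_i$.

By the implicit function theorem, we can choose the diagonal of $M$ as a smooth function of its other entries so that all $d$ minima vanish. At $z_i$, the gradient of the minimized function within $e_i^\perp$ is an $O(\|M\|)$ multiple of $\nabla s_i$. Expression (7) therefore gives

$$(p+M)(e_i+z)\ge\tfrac12|z-z_i|^2+|s_i(z)|, \tag{8}$$

and the reverse inequality holds up to a constant factor for small $z$.

The map from the off-diagonal entries of $M$ to $(z_1,\dots,z_d)$ has injective derivative at 0. Indeed, a matrix in the kernel has $M_{ji}=\lambda_i\operatorname{sgn}(j-i)$. Symmetry forces $\lambda_i=-\lambda_j$ for all $i\ne j$, and so $\lambda=0$ because $d\ge3$.

Hence some $d(d-1)/2$ scalar coordinates of $(z_1,\dots,z_d)$ form a local chart. Let $\kappa_i-1$ of them belong to $z_i$, so that $\sum_i\kappa_i=d(d+1)/2$.

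*One surplus component.* Fix $\rho\in(1/4,1/2)$ and a small $\epsilon>0$. Draw the chart coordinates uniformly from $[-\epsilon,\epsilon]$, and $t_1,\dots,t_d$ uniformly from $[\rho T,(1+\epsilon)\rho T]$, all independently. Put $a_i=t_i(e_i+z_i)$. Let $v$ solve $v^\top a_i=\rho T$ for all $i$; then $|v|\le2\sqrt d$. For a vector $\gamma$ chosen below, define

$$h(x)=n^{-1/2}\exp\Big[-\frac{|x|^2}4-\frac\tau2\{M(x)+(v^\top x-\rho T)^2\}+\frac{\gamma^\top x}2\Big].$$

Its covariance is $2I+O(\tau)$, while those in $f_0$ are $I+O(\tau)$. Since $b>2$, constraint (1) holds for small $\tau$ depending only on $d$ and $b$.

The window satisfies $w\asymp\exp(-\tau D+\gamma^\top x)$, where $D=p+M+(v^\top x-\rho T)^2$. If $|x_i|=|x|_\infty$, inequality (8) and homogeneity give

$$D(x)\ge\tfrac12|x-x_i(e_i+z_i)|^2+(v^\top x-\rho T)^2\ge c|x-a_i|^2.$$

Within distance 1 of $a_i$, the reverse inequality gives $D\le C\{1+T|s_i(x)|\}$, and $s_i(a_i)=0$. So for $\gamma=0$, the mass $W_i$ of $w$ within distance $L$ of $a_i$ lies in $[c/T,C]$.

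Given $0<r_i<\kappa_i$, choose $\gamma$ so that $\exp(\gamma^\top a_i)W_i=r_iL$ for all $i$. Then $|\gamma|\le CL/T$. The masses of these balls become $\{r_i+o(1)\}L$, and

$$w(x)\le T^C\exp(-c\min_i|x-a_i|^2). \tag{9}$$

Let $A_i$ be the ball of radius $C\epsilon T$ about $\rho Te_i$. By inequality (9), two independent draws can have overlap above $1/L$ in $A_i$ only if $|a_i-a_i'|\le L$. This confines $\kappa_i$ independent uniform variables to intervals of relative length $CL/T$. Different $i$ involve different variables, so

$$\Pr(J\supseteq I)\le\prod_{i\in I}(CL/T)^{\kappa_i}.$$

*Conclusion.* Add $k-2d$ independent components of this kind with distinct values of $\rho$. Take $\epsilon$ so small that all their regions are disjoint and lie in the annulus. Lemma 5 applies. Let $r_i\uparrow\kappa_i$, and use equation (6) and theorem 4. $\square$

### A.6. Proof of corollary 1

For $k<k_0$, lemma 3 bounds $H(f,f_0)$ away from 0 on $\mathcal M_k^\circ$. By lemma 2 and the Borel–Cantelli lemma along $n=2^j$, almost surely $\sup_{\mathcal M_k}\ell_n\le\ell_n(f_0)-cn$ for large $n$. This excludes underestimation. Theorem 4 excludes overestimation in parts (a) and (b). Part (c) follows from theorem 3 if $d=1$, and from theorem 5 if $d\ge3$. $\square$

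## Appendix B

### B.1. Proof of lemma 1

Take $a=1$ and consider the subclasses $\{nPg^2\le2^j\}$ for $0\le j\le\lceil\log_2R\rceil$. For a VC class with envelope $G\le1$ and $\sup Pg^2\le\sigma^2\le PG^2$, the supremum of the centred sum has mean at most

$$C\{(n\sigma^2\lambda)^{1/2}+\lambda\},\qquad\lambda=\log(C\|G\|_2/\sigma)$$

(Chernozhukov *et al.*, 2014, corollary 5.1). With $\sigma^2=\min(2^j/n,PG^2)$ we have $\lambda\le C\log R$.

The supremum exceeds twice its mean by $C\{(n\sigma^2t)^{1/2}+t\}$ with probability at most $e^{-t}$ (Bousquet, 2002). Maximizing over $m\le n$ changes the threshold and the probability only by absolute factors (Montgomery-Smith, 1993). Take $t=C\log R$ and sum over $j$. $\square$

### B.2. Proof of lemma 2

(a) The argument follows Hathaway (1985). For small $\delta$, any union of $k$ slabs of half-width $\delta$ has probability at most $1/4$. By the uniform law of large numbers for VC classes, every such union contains at most half the data. This holds almost surely for large $n$, and also with probability tending to 1 uniformly in $p$. In particular the sample covariance is at least $\delta^2I/2$.

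Let $s^2$ be the smallest eigenvalue among the $\Sigma_j$ of $f$, with unit eigenvector $e$. Then $e^\top\Sigma_je\le bs^2$ for all $j$, so

$$\log f(x)\le-d\log s-\min_j\{e^\top(x-\mu_j)\}^2/(2bs^2).$$

Hence $\ell_n(f)/n\le-d\log s-\delta^2/(4bs^2)$. This tends to $-\infty$ as $s\to0$, whereas $\ell_n(p)/n$ has a finite limit.

(b) Apart from probability $O(n^{-2})$, $p$ lives on $k$ balls of radius $CT$. This bounds $P(B^c)$.

Put $g=1_B\log\{(f+p)/(2p)\}$. When all observations lie in $B$, concavity gives $\ell_m(f)-\ell_m(p)\le2\sum_{i\le m}g(X_i)$.

Let $s=\{(f+p)/(2p)\}^{1/2}-1\ge-0.3$ and $H=H(f,p)$. Then $2Ps=-Ps^2$ and $H^2/16\le Ps^2\le H^2$. As $g=2\log(1+s)$ on $B$,

$$Pg\le-H^2/16+P(B^c),\qquad Pg^2\le9H^2.$$

Apply lemma 1 with $a=C\log n$ and $R=n$. For the stated subclass, use the envelope $C\min\{L,T^C(np)^{-1/2}\}1_B$, with $a=CL$ and $R=T^C\ge\log^2n$. $\square$

### B.3. Proof of lemma 3

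*Cancellation between close components.* Let $F=\sum_{j\le k+1}c_je^{q_j}$, where the $c_j$ are real and the $q_j$ are quadratics without constant term whose coefficients are at most $\eta^2$ in modulus. We claim that, for some $N=N(d,k)$ and all small $\eta$,

$$|F(x)-p(x)|\le C_\tau\,\eta\,\|p\|\,e^{\tau|x|^2}. \tag{10}$$

Here $p$ is the Taylor polynomial of $F$ of degree $N$, and $\|p\|$ is its largest absolute coefficient. We use the Bautin ideal method, as in Françoise and Yomdin (1997).

Each Taylor coefficient $F_\alpha$ is a polynomial in the vector $z$ of all parameters. By Hilbert's basis theorem, those with $|\alpha|\le N$ generate the ideal of all of them, for some $N$. Let $g_1,\dots,g_r$ be a lexicographic Gröbner basis of this ideal.

Choose weights $\rho_i\ge1$ such that, in the norm $\|\sum a_\gamma z^\gamma\|_\rho=\sum|a_\gamma|\rho^\gamma$, each leading term is at least twice the rest of its $g_i$. A division step replaces a term by terms of at most half its norm. Hence

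$$F_\alpha=\sum_is_ig_i,\qquad \sum_i\|s_i\|_\rho\le C\|F_\alpha\|_\rho.$$

For $|z|_\infty\le1$ it follows that $|F_\alpha|\le E_\alpha\|p\|$. The $E_\alpha$ are the Taylor coefficients of $C\exp\{C(s+s^2)\}$, with $s=x_1+\dots+x_d$. By homogeneity, the bound on the $c_j$ can be dropped. Applying this to $F(x/\eta)$ gives $|F_\alpha|\le\eta^{|\alpha|-N}E_\alpha\|p\|$. Summing over $|\alpha|>N$ proves claim (10).

*No cancellation with distant components.* Let $\phi_1,\dots,\phi_{k_0}$ be the components of $f_0$, with weights $\pi_l^0$. Call a normal density $g$ $\eta$-close to $\phi_l$ if the non-constant coefficients of $\log(g/\phi_l)$ are at most $\eta^2$ in modulus.

Let $v$ be a non-negative combination of at most $k$ normal densities with covariances at least $c_0I$, none $\eta$-close to any $\phi_l$. There is $c(\eta)>0$ such that, for polynomials $p_l$ of degree at most $N$,

$$\Big\|\sum_lp_l\phi_l+v\Big\|_1\ge c(\eta)\sum_l\|p_l\|. \tag{11}$$

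If not, take a sequence with $\sum\|p_l\|=1$ along which the left side tends to 0. The weights in $v$ are bounded. Along a subsequence the weights and polynomials converge, and each density tends pointwise either to 0 or to a normal density different from every $\phi_l$. Fatou's lemma gives a non-trivial linear relation, with polynomial coefficients, between distinct normal densities. This is impossible, since one term dominates along a generic ray.

*Choice of scale.* Take small $\eta_1>\dots>\eta_{k+2}$, with each $\eta_{i+1}$ much smaller than $c(\eta_i)$. For some $i$, every component of $f$ that is $\eta_i$-close to a $\phi_l$ is also $\eta_{i+1}$-close to it. Let $v$ be the sum of the other weighted components.

Then $f-f_0=\sum_lF_l\phi_l+v$, where each $F_l$ satisfies claim (10) with $\eta=\eta_{i+1}$. By inequalities (10) and (11),

$$2H\ge\|f-f_0\|_1\ge\tfrac12c(\eta_i)\sum_l\|p_l\|.$$

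This gives the bound on $u=\sum_lF_l\phi_l/f_0$. If no component were close to $\phi_l$, we would have $\|p_l\|=\pi_l^0$, which is impossible for small $H$. Since $\eta_1$ is small, no component is close to two of the $\phi_l$. So $v$ has at most $k-k_0$ components. $\square$

### B.4. Proof of lemma 4

It suffices to obtain cells of diameter $C\eta$ for small $\eta$. Write $\tilde y=(1,y^\top)^\top$.

*Case (b).* The S-lemma says that a quadratic which is non-negative on the unit ball is a globally non-negative quadratic plus $\lambda(1-|y|^2)$, for some $\lambda\ge0$ (Pólik and Terlaky, 2007). Applying it to $D-|\tilde y|^2/2$ gives

$$D=\tilde y^\top M\tilde y+\lambda(1-|y|^2),\qquad I/2\preceq M\preceq CRI,\quad0\le\lambda\le R.$$

It is enough to specify $1+\lambda$ within a factor $e^\eta$, and $M$ within $\eta$ in the metric $\|\log(M^{-1/2}M'M^{-1/2})\|$.

This metric and the measure $\det(M)^{-(d+2)/2}dM$ are invariant under congruence. Hence balls of radius $\eta/2$ have measure at least $c\eta^C$. In terms of the log-eigenvalues $t_0,\dots,t_d$, the measure has density at most

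$$C\exp\Big(\tfrac12\sum_{i<j}|t_i-t_j|\Big).$$

The $t_i$ range over an interval of length $\log(CR)$. By convexity the exponent is largest at a vertex of this cube, where the bound is at most $C\max_jR^{j(d+1-j)/2}$. Comparing volumes proves (b).

*Case (c).* Let $y_0$ minimize $D$ on the ball. The Lagrange condition gives

$$D(y)=D(y_0)+(y-y_0)^\top A(y-y_0)+\lambda(1-|y|^2),$$

with $0\le\lambda\le R$ and $cRI\preceq A=\nabla^2D/2+\lambda I\preceq CRI$. Specify $y_0$ within $\eta/\sqrt R$, the entries of $A$ within $\eta R$, and $D(y_0)$ and $1+\lambda$ within factors $e^\eta$. This determines $D$ within a factor $e^{C\eta}$ and proves (c).

*Case (a).* We bound a Riemannian volume by the geometric mean of a primal and a dual volume. The idea is related to the use of Mahler volumes in polytope approximation (Arya *et al.*, 2012).

After subtracting a quadratic, assume that $1\le U\le R$. For a symmetric matrix $\theta$ put $D_\theta=U-\tilde y^\top\theta\tilde y$. The set $\mathcal K=\{\theta:D_\theta>0\text{ on }\mathcal Y\}$ is open and convex and contains no line.

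By Nesterov and Nemirovskii (1994), theorems 2.1.1 and 2.5.1 and proposition 2.3.2, $\mathcal K$ carries a self-concordant barrier $\Phi$ with positive definite Hessian. In the local norm $\|\delta\|_\theta^2=\nabla^2\Phi(\theta)[\delta,\delta]$, it has three properties:

(i) the open unit ball about $\theta$ lies in $\mathcal K$;

(ii) on the ball of radius $1/2$, the Hessian changes by at most a factor 4;

(iii) $\langle\nabla\Phi(\theta),\theta'-\theta\rangle\le C$ for all $\theta,\theta'\in\mathcal K$, where $C$ depends only on $d$.

By (i), $|\tilde y^\top\delta\tilde y|\le\|\delta\|_\theta D_\theta(y)$. Take a maximal family of disjoint balls of radius $\eta$ centred in $\{\theta:1\le D_\theta\le R\}$. They lie in $\mathcal K'=\{\theta:1/2\le D_\theta\le2R\}$, and by maximality they define cells of diameter $C\eta$. By (ii), their number is at most

$$C\eta^{-C}\int_{\mathcal K'}(\det\nabla^2\Phi)^{1/2}\le C\eta^{-C}\Big(\int_{\mathcal K'}\omega\Big)^{1/2}\Big(\int_{\mathcal K'}\frac{\det\nabla^2\Phi}\omega\Big)^{1/2}. \tag{12}$$

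Here $m=\nabla\Phi(\theta)$ is viewed as a symmetric matrix of size $d+1$, and $\omega=\det(m+I/R)$.

By (iii) and the bipolar theorem,

$$m=\int\frac{\tilde y\tilde y^\top}{D_\theta(y)}\,d\mu(y) \tag{13}$$

for a positive measure $\mu$ on $\mathcal Y$ of mass at most $C$. Thus $0\preceq m\preceq CI$ on $\mathcal K'$. Change variables from $\theta$ to $m$, and then to the eigenvalues of $m$. This bounds the last integral in expression (12) by $C(\log R)^{d+1}$.

To bound $\int\omega$, write $\tilde y^\top\theta\tilde y=a_0+a^\top y+y^\top Ay$. On $\mathcal K'$ all coefficients are $O(R)$. Fix $A$, and let $V$ be the convex envelope of $U-y^\top Ay$ on the convex hull of $\mathcal Y$. Summing over the powers $p$ of 2 in $[1,4R]$, put

$$\Psi(a)=\sum_pp\log\int\exp[\{a^\top y-V(y)\}/p]\,dy.$$

This function is strictly convex and $|\nabla\Psi|\le C\log R$. Therefore

$$\int\det\nabla^2\Psi(a)\,da\le C(\log R)^d. \tag{14}$$

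Let $G$ be $V-a^\top y$ minus its minimum, and let $Y_p$ have density proportional to $e^{-G/p}$. Then $\nabla^2\Psi=\sum_p\operatorname{cov}(Y_p)/p$.

If $G(y)\le p$, convexity shows that the density of $(Y_p+y)/2$ is at most $2^de$ times that of $Y_p$. Hence $(y-EY_p)(y-EY_p)^\top\preceq C\operatorname{cov}(Y_p)$.

Let $y_0$ minimize $D_\theta$, with minimum $D_*$. On $\mathcal Y$ we have $G\le D_\theta-D_*$. Choose $p$ with $D_\theta(y)\le p\le2D_\theta(y)$, and apply the preceding bound to $y$ and $y_0$. This gives

$$(y-y_0)(y-y_0)^\top\preceq C\,D_\theta(y)\,\nabla^2\Psi(a),\qquad y\in\mathcal Y.$$

Since $\mathcal Y$ contains a fixed ball, it also gives $\nabla^2\Psi\succeq cI/R$.

The linear map taking $(1,y)$ to $(1,y-y_0)$ is bounded and has determinant 1. By equation (13), it transforms $m+I/R$ into a matrix below $C\operatorname{diag}(1/D_*,\nabla^2\Psi)$. Consequently

$$\omega\le C\det\{\nabla^2\Psi(a)\}/D_*.$$

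For fixed $A$ and $a$, $D_*$ is a constant minus $a_0$ and lies in $[1/2,2R]$. Integrate over $a_0$, then over $a$ using inequality (14), and then over $A$. We obtain

$$\int_{\mathcal K'}\omega\le C(\log R)^{d+1}R^{d(d+1)/2}.$$

Substitution in expression (12) proves (a). $\square$

### B.5. Proof of lemma 5

Put $\xi=1_Ah/f_0$. Then $\sup\xi\le T^Cn^{-1/4}$. Since $\int_Af_0\le n^{-c}$, the Cauchy–Schwarz inequality on $A$ and on $A^c$ gives $\sqrt n\int h\to0$. Consequently

$$n\int\big[\sqrt{f_h}-\sqrt{f_0(1+\xi)}\big]^2\to0. \tag{15}$$

This proves the Hellinger claim, and also $4nH^2(f_h,f_0)=\{\bar r+o(1)\}L$.

Let $n'=n+n^{2/3}$. A Poisson sample of mean size $n'$ contains at least $n$ points with probability tending to 1, so it suffices to bound the total variation distance for Poisson samples. By expression (15), we may replace the intensity $n'f_h$ by $n'f_0(1+\xi)$.

The likelihood ratio is then $\prod_iZ_i$, where

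$$Z_i=\exp\Big(-n'\int_{A_i}h\Big)\prod_{X\in A_i}\{1+\xi(X)\}.$$

Under the alternative, $\log Z_i$ has mean $\{r_i+o(1)\}\log T$ and variance $O(L)$. Put

$$\bar Z=E_h\prod_iZ_i\,1\{Z_i\le T^{r_i+\delta/(2\nu)}\}.$$

Chebyshev's inequality gives $E_0\bar Z\to1$.

Under the null hypothesis the regions are independent, and $E_0Z_iZ_i'=\exp\{(n'/n)\int_{A_i}\sqrt{ww'}\}$. Use this identity for $i\notin J$. For $i\in J$, use the truncation and $E_0Z_i'=1$. Then

$$E_0\bar Z^2\le\{1+o(1)\}\Big\{1+\sum_{I\ne\emptyset}\Pr(J=I)\,T^{\delta/2+\sum_{i\in I}r_i}\Big\}\to1.$$

So $\bar Z\to1$ in mean square. The untruncated average dominates $\bar Z$ and has mean 1, so it tends to 1 in $L^1$. This is the total variation claim.

Finally, inequality (3) gives $2\{\sup_{\mathcal M_k}\ell_n-\ell_n(f_0)\}\ge\{\bar r-o_P(1)\}L$ under $f_h$, uniformly in $h$. The total variation claim transfers this bound to $f_0$. $\square$
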